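\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}

\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Watermark}{\mathsf{Watermark}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Encode}{\mathsf{Encode}}
\newcommand{\Decode}{\mathsf{Decode}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\Esub}{\mathcal{E}_{\mathrm{sub}}}
\newcommand{\Edel}{\mathcal{E}_{\mathrm{del}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
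\newcommand{\cc}{\mathsf{c}}
\newcommand{\ce}{\mathsf{e}}
\newcommand{\protocol}[3]{\begin{figure}[ht]\centering
\fbox{\begin{minipage}{0.92\textwidth}#3\end{minipage}}
\caption{#1}\label{#2}\end{figure}}

\title{Watermarking Low-Entropy LLM Outputs\\ against Any Rate of Random Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An undetectable watermark lets the holder of a secret key recognize text written by a large language model (LLM), although no efficient observer without the key can tell that text from ordinary output. Mazor, Morgan and Pass (2026) built such a watermark for outputs with constant entropy per token, robust to random substitutions. To tolerate a large rate of random \emph{deletions}, they need either a heuristic assumption about the LLM or a pseudorandom code that is not known to exist. They ask whether this can be avoided.

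We show that it can. Assuming that LPN in dimension $g$ is hard in time $2^{O(g^{3/4})}$, we give a polynomial-time undetectable scheme that works for every model and prompt, even when the entropy per token tends slowly to zero. With security parameter $n$, it tolerates:
\begin{itemize}
\item random deletions at any rate up to $1-1/\log n$;
\item random substitutions at any rate up to $1/2-1/\log n$;
\item both at once, if the vocabulary has constant size or the detector has a polynomial-size list containing the substitution rule.
\end{itemize}
The main tool is an unconditional construction of a hash of long blocks of text. It can be estimated after deletions, and no model with enough entropy can keep it constant.
\end{abstract}

\section{Introduction}

A watermark is a signal that an LLM hides in its output so that the output can later be attributed to it. It should not affect the quality of the text, and it should remain present after the text is modified. It should also need little randomness from the model, since most tokens of natural language are fairly predictable.

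\paragraph{Undetectable watermarking for LLMs.}
Christ, Gunn and Zamir \cite{CGZ24} formalized the first requirement as \emph{undetectability}: oracle access to the watermarked model is computationally indistinguishable from oracle access to the original. Christ and Gunn \cite{CG24} made undetectable watermarks robust by embedding codewords of a \emph{pseudorandom code} (PRC). Their scheme handles random substitutions. It also handles random deletions, under an assumption that makes the embedding errors behave like independent noise. Golowich and Moitra \cite{GM24} handle adversarial edits, with an entropy per token that grows with the security parameter.

Mazor, Morgan and Pass \cite{MMP26} treat large vocabularies with constant entropy per token. Their main theorem gives robustness to random substitutions at rate $1/2-\epsilon$. Their extension to random deletions at rate $1-\epsilon$ again assumes independent embedding errors, an assumption they themselves describe as unrealistic. Without it, known codes give them only a small constant rate of edits, which shrinks with the entropy. They leave the following problem open:

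\begin{quote}
\emph{Can an undetectable watermark for low-entropy outputs survive a significant rate of random deletions, or even rate $1-\epsilon$, if nothing but entropy is assumed of the model?}
\end{quote}

\paragraph{Highlights of our results.}
We answer this question affirmatively. One scheme handles all constant deletion rates below $1$, all constant substitution rates below $1/2$, and all constant entropy rates. The required length of text and all running times are polynomial.

\subsection{Results}

Say that an output has \emph{enough entropy} if, in some substring of sufficient polynomial length, a $\delta$ fraction of the tokens have empirical entropy at least $\delta$. Here $\delta$ may be any positive constant, or as small as $(\log n)^{-1/200}$. As in \cite{MMP26}, a random substitution replaces a token $t$ by a sample from a distribution $f(t)$, where the \emph{rule} $f$ is arbitrary but fixed in advance.

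\begin{theorem}[Informal]
Suppose some binary PRC tolerates a $1/2-2^{-(\log n)^{2/3}}$ fraction of substitutions. Then there is an undetectable watermarking scheme that, for every prompt and every output with enough entropy, is robust to random deletions at rate $1-1/\log n$ and to random substitutions at rate $1/2-1/\log n$. It is robust to their composition if the vocabulary has constant size, or if $f$ belongs to a polynomial-size list given to the detector.
\end{theorem}

The PRC need not tolerate any deletions. A variant of the code of \cite{CG24} has the required robustness, which gives:

\begin{corollary}[Informal]
Such a scheme exists if constant-noise LPN in dimension $g$ is hard in time $2^{O(g^{3/4})}$.
\end{corollary}

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l||c||c|c||l|}
\hline
\textbf{Result} & \textbf{Entropy} & \textbf{Substitutions} & \textbf{Deletions} & \textbf{Assumptions}\\
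\hline\hline
\cite{MMP26}, Thm.~1 & constant & $1/2-\Omega(1)$ & none & LPN, $2^{O(\sqrt g)}$\\
\cite{MMP26}, Thm.~2 & constant & $1/2-\Omega(1)$ & $1-\Omega(1)$ & LPN, $2^{O(\sqrt g)}$, and heuristic\\
\hline
\cite{MMP26}, Thm.~4 & constant & \multicolumn{2}{c||}{small rate of adversarial edits} & permuted codes\\
\hline\hline
This paper & $o(1)$ & $1/2-1/\log n$ & $1-1/\log n$ & LPN, $2^{O(g^{3/4})}$\\
\hline
\end{tabular}
\caption{Undetectable watermarks for low entropy per token and large vocabularies.}
\label{fig:results}
\end{figure}

Figure~\ref{fig:results} compares the guarantees. The improvement has three costs. First, we use a stronger PRC than the main theorem of \cite{MMP26}, and hence the LPN exponent $3/4$ in place of $1/2$. Second, when substitutions and deletions are combined over a growing vocabulary, our detector needs a list of candidates for $f$. (The formal theorems of \cite{MMP26} also fix $f$ before the scheme, but their algorithms do not use it.) Third, our polynomials are large, so the result is an asymptotic one.

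\paragraph{Our approach in a nutshell.}
The scheme of \cite{MMP26} samples two tokens and prefers one whose hash equals the next codeword bit. We apply the same rule to two long \emph{blocks} of tokens. Deletions displace a block by much less than its length, so the detector can locate each block approximately. Almost all of the work lies in finding a suitable hash of a block.

\subsection{Technical Overview}

\paragraph{Why majority fails (warm-up).}
The deletion-robust code of \cite{CG24} represents a bit by the majority of a long block. Consider a model that repeatedly emits $01$ or $10$ at random. It has half a bit of entropy per token, yet every interval is almost exactly balanced, so the majority of the surviving tokens is useless. Other models balance the counts of longer patterns. We need a statistic that no model with entropy can balance.

\paragraph{Sketches.}
A \emph{sketch} at scale $W$ is a bounded, vector-valued function of the surviving symbols. We require that its mean, known to accuracy $\tau$ and at a location blurred by $W$, confine $W$ bits of the original string to a list of $2^{\eta W}$ candidates, for small $\eta$. Two independent blocks with enough entropy then have means more than $\tau$ apart, and a random projection of the sketch gives a hash with correlation about $\tau^2$. For polylogarithmic $W$ we obtain a sketch with very small $\tau$ from a linear-independence argument. We then show how to pass, up to polylogarithmic factors, from
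\[
(W,\tau)\qquad\text{to}\qquad(W^3,\tau^2).
\]
The scale improves faster than the accuracy deteriorates. By the time $W$ is polynomial in $n$, the quantity $\log(1/\tau)$ is only about $(\log n)^{\log_3 2}$, and $\log_3 2<2/3$.

\paragraph{Cubing the scale.}
We concatenate about $W$ sketches spaced $W$ apart. They span about $W^2$ positions, over which deletions cause a drift of less than $W$. The resulting vector $v(s)$ describes about $W^2$ bits before position $s$, but still tolerates a blur of only $W$. We therefore sum $v(s)v'(s)^{\top}$ over about $W^3$ positions, where $v'$ is computed from an independent copy of the channel output. (The detector can simulate many weak independent copies from one.) The mean of this sum has approximate rank about $W^2$, because the mean of $v(s)$ varies slowly. It thus identifies a subspace close to most of these means. With the right logarithmic factors, naming a point of that subspace costs far fewer bits than $v(s)$ describes, and the lists remain small.

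\paragraph{Controlling the norm.}
A sum of $T$ such terms carries a signal of size $\tau^2\sqrt T$, but its norm can be $T$ if the text is repetitive. Normalizing by $T$ would destroy the recursion. We avoid this by projecting each vector away from the span of earlier ones. The projections depend on the text in a complicated way, but only on text \emph{to the left}. We count candidate strings from left to right, so each projection is known by the time it matters.

\subsection{Comparison with Related Work}

The closest work is \cite{MMP26}, whose definitions and two-sample embedding rule we use. That rule resembles one round of tournament sampling \cite{D24}. From \cite{CG24} we take the PRC framework, the use of long blocks to absorb drift, and the masking of codewords with one-time pads. Our PRC is a reparameterization of theirs, with one sparse check repeated across many short words, much as in \cite{GM24}. We claim no novelty for it.

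The idea of moving between scales by multiplying local statistics of a trace comes from the trace reconstruction algorithm of Burudgunte, Valiant and Wang \cite{BVW26}. There the goal is to recover a string exactly from quasipolynomially many traces. We have a single trace, and need an efficient statistic, independent of the source, with signal $n^{-o(1)}$. In exchange, a list of candidates is enough for us.

Christ, Golowich, Gunn, Moitra and Wichs \cite{CGGMW25} tolerate a small constant rate of adversarial edits under the permuted codes conjecture. Later binary PRCs tolerate a sublinear number of edits under weaker assumptions \cite{HLMZ26,WWYZ27}. These results are incomparable to ours: we reach deletion rates near $1$, but do not treat insertions or adversarial deletions. The edit-tolerant watermarks of \cite{KTHL24,WCW26} are not undetectable.

\section{Definitions}

Logarithms are to base $2$, and bits are written as signs except in Section~\ref{sec:inst}. The security parameter $n$ is taken sufficiently large, and we fix
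\[
\Lambda=\lceil\log n\rceil^2,\qquad \epsilon=1/\log n,\qquad \delta=(\log n)^{-1/200},\qquad \beta=2^{-(\log n)^{2/3}}.
\]
We write $\negl$ for a quantity of size $n^{-\omega(1)}$, and ``w.o.p.''\ for ``with probability $1-\negl$''. Vectors carry the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. Intervals of positions consist of integers.

\subsection{Error Channels}

Let $\V$ be a vocabulary of size $\poly(n)$, and let $m=\poly(n)$ be the maximum output length.

\begin{definition}
For a stochastic matrix $A$ on $\V$ and $q\in(0,1]$, the \textbf{channel} $(A,q)$ acts independently on each token $t$. It deletes $t$ with probability $1-q$, and otherwise outputs a sample from $A(t,\cdot)$. The channel is \textbf{tame} if $q\geq\epsilon/4$ and $\|Ah\|_\infty\geq(\epsilon/4)\|h\|_\infty$ for all $h\in\mathbb{R}^\V$.

A list $\List$ of channels \textbf{covers} a channel $C$ if, for some $C'\in\List$, each transition probability of $C$ (including deletion) is at most $1+1/m$ times the corresponding probability of $C'$.
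\end{definition}

View a substitution rule $f$ as a stochastic matrix. The channels of \cite{MMP26} are then
\[
\Esub(f,p)=((1-p)\Id+pf,\,1)\qquad\text{and}\qquad\Edel(p')=(\Id,\,1-p').
\]
Their composition, in either order, is $((1-p)\Id+pf,\,1-p')$. Channels and rules given to algorithms are explicit tables of rationals.

\subsection{Generative Models and Watermarking}

A \textbf{generative model} efficiently maps a prompt and tokens $t_1,\dots,t_{i-1}$ to a distribution $D_i$ for the next token. After emitting an end token it repeats that token, and an output consists of $m$ tokens. The \textbf{empirical entropy} of $t_i$ is $-\log D_i(t_i)$.

\begin{definition}[\cite{GM24,MMP26}]
A triple $(\Gen,\Watermark,\Detect)$ of probabilistic polynomial-time algorithms is a \textbf{secure watermarking scheme} for a model if it has the following properties.
\begin{itemize}
\item \textbf{Soundness:} $\Detect$ accepts any fixed text with negligible probability, over its coins and the key.
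\item \textbf{Undetectability:} no efficient adversary choosing prompts adaptively can distinguish $\Watermark$, with a random key, from the model with non-negligible advantage.
\end{itemize}
It has \textbf{$(L,\delta,\delta')$-entropy-restricted substring robustness} for a channel $C$ if, for every prompt, the following event has negligible probability: the watermarked output $t$ has a substring of length at least $L$ in which a $\delta$ fraction of tokens have empirical entropy at least $\delta'$, and $\Detect$ rejects $C(t)$.
\end{definition}

\subsection{Pseudorandom Error-Correcting Codes}

\begin{definition}[\cite{CG24}]
A (zero-bit, binary) \textbf{PRC} of length $\ell$ consists of efficient algorithms that generate a key $\sk$, sample codewords $c\leftarrow\Encode_\sk$ in $\{\pm1\}^\ell$, and test words with $\Decode_\sk$. Polynomially many codewords are computationally indistinguishable from independent uniform words, and each fixed word is rejected w.o.p. The PRC is \textbf{$p$-robust} if $\Decode_\sk$ accepts w.o.p.\ whenever a channel that sees $c$, but not $\sk$, flips at most $p\ell$ of its bits.
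\end{definition}

\begin{assumption}\label{asm:lpn}
There is a constant $\nu\in(0,1/2)$ such that the following holds for every constant $C$ and all large $g$, with $T=2^{Cg^{3/4}}$. Let $G$ be a uniform matrix over $\mathbb{F}_2$ with $g$ columns and at most $T$ rows, let $z$ be uniform, and let $e$ have independent Bernoulli$(\nu)$ entries. No circuit of size $T$ distinguishes $(G,Gz+e)$ from uniform with advantage $1/T$.
\end{assumption}

\subsection{Colored Traces and Sketches}

We describe our statistics in an idealized model, which the detector will simulate exactly. There are finitely many \textbf{colors}, each with a \textbf{period} $w\geq\Lambda$. Some are \textbf{data colors} and the others are \textbf{clocks}. Given $x\in\{\pm1\}^{\mathbb Z}$, each color \textbf{ticks} at each position independently with probability $1/w$. A tick of a data color at position $i$ carries an independent sign of mean $x_i/\Lambda$. The \textbf{record} of a position lists the colors that tick there, with their signs. Let $Y_{\leq s}$ be the ordered list of nonempty records at positions at most $s$. This list does not reveal the positions.

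A \textbf{statistic} $F$ maps such lists to a Euclidean unit ball, using a specified set of colors. We write $F(s)=F(Y_{\leq s})$ and $\bar F_x(s)=\Ex F(s)$. It has \textbf{reach} $R$ if, scanning the list backwards, it w.o.p.\ inspects only records at positions greater than $s-R$.

For a color $\cc$, let $\cc^j(s)$ be the position just left of the $j$th tick of $\cc$, counting leftwards from $s$ inclusive, and let $\cc^0(s)=s$. The list $Y_{\leq\cc^j(s)}$ can be read off from $Y_{\leq s}$. Hence $s\mapsto F(\cc^j(s))$ is again a statistic.

\begin{definition}
A map $x\mapsto g_x$ into a unit ball \textbf{$(\tau,\eta,D)$-pins} an interval $I$ if the following holds. For every affine subspace $Z$ of dimension at most $D$, and every fixing of $x$ to the left of $I$, the strings $x$ with $\dist(g_x,Z)\leq\tau$ have at most $2^{\eta|I|}$ distinct restrictions to $I$.
\end{definition}

\begin{definition}
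A \textbf{$(W,\tau,\eta)$-sketch} is a statistic $F$ of reach $10W$ such that, for every $s$ and every distribution $\mu$ on $[s-W,s+W]$, the map $x\mapsto\sum_{s'}\mu(s')\bar F_x(s')$ $(\tau,\eta,0)$-pins $(s-3W,s-2W]$.
\end{definition}

\section{Protocol and Results}

We now state the results formally and describe the scheme.

\begin{theorem}\label{thm:main}
Suppose there is a $(1/2-\beta)$-robust PRC of length $\ell$, where $n\leq\ell\leq\poly(n)$. Then for every generative model and every polynomial-size list $\List$ of tame channels, there is a secure watermarking scheme with $(\Lambda^2\ell^7,\delta,\delta)$-entropy-restricted substring robustness for
\begin{enumerate}
\item[(i)] $\Esub(f,p)$, for every rule $f$ and every $p\leq1/2-\epsilon$; and
\item[(ii)] every channel covered by $\List$.
\end{enumerate}
Only $\Detect$ depends on $\List$.
\end{theorem}

\begin{corollary}\label{cor:main}
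Under Assumption~\ref{asm:lpn}, for every generative model and every polynomial-size list $\mathcal F$ of rules, there is a secure watermarking scheme with $(\poly(n),\delta,\delta)$-entropy-restricted substring robustness for $\Esub(f,p)\circ\Edel(p')$ whenever $p\leq1/2-\epsilon$, $p'\leq1-\epsilon$, and at least one of the following holds:
\[
p=0,\qquad p'=0,\qquad f\in\mathcal F,\qquad |\V|=O(1).
\]
For rules $f\in\mathcal F$ with $f^2=f$, the rate $p$ may be as large as $1-\epsilon$.
\end{corollary}

The last case includes redaction, and replacement by a uniform member of a token's class in a partition into synonyms. For general rules the threshold $1/2$ is optimal, since flipping binary tokens at that rate erases all information.

The scheme is built on the following unconditional statement, proved in Section~\ref{sec:sketch}.

\begin{theorem}\label{thm:sketch}
For $n\leq\ell\leq\poly(n)$ there is a polynomial-time computable $(W,\tau,\delta^2/256)$-sketch $F$ with $\ell^2\leq W\leq\ell^6$ and $\log(1/\tau)\leq(\log n)^{0.662}$ that uses $o(\log n)$ colors.
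\end{theorem}

\paragraph{The block hash.}
Fix this $F$. Split the output into \emph{blocks} of $B=\Lambda W$ tokens, and group the blocks into \emph{frames} of $\ell$ blocks. Let $\cb$ be a new clock of period $\Lambda$. For a sign vector $\gamma$ of the same dimension as $F$, define the scalar statistic
\[
\sigma_\gamma(s)=\frac{\Lambda^2}{W}\sum_{j=1}^{W/\Lambda^2}\operatorname{clip}\bigl(\langle\gamma,F(\cb^j(s))\rangle/\Lambda\bigr),
\]
where $\operatorname{clip}$ truncates to $[-1,1]$. On a finite list, a term that runs out of records counts as $0$. This statistic has reach $11W$. Appending a record to the list replaces at most one term, and so changes $\sigma_\gamma$ by at most $2\Lambda^2/W$.

A \emph{block key} $\kappa$ consists of a uniform mode, \emph{plain} or \emph{sketch}, a uniform function $h:\V\to\{\pm1\}$, a uniform $\gamma$, and a position $u$. It defines a randomized hash $H_\kappa:\V^B\to\{\pm1\}$.
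\begin{itemize}
\item In plain mode, $u$ is uniform in $[B]$ and $H_\kappa(t)=h(t_u)$.
\item In sketch mode, $u$ is uniform in $\{12W,13W,\dots,\Lambda W\}$. To compute $H_\kappa(t)$, sample the records of the string $h(t_1),\dots,h(t_u)$, evaluate $\sigma_\gamma$ on them, and output a random sign with that mean.
\end{itemize}
Plain mode serves only for part (i) of Theorem~\ref{thm:main}. The scheme appears in Figures~\ref{fig:gen}--\ref{fig:detect}, where $\odot$ denotes the coordinatewise product.

\protocol{Protocol $\Gen$.}{fig:gen}{
Sample a PRC key $\sk$, a uniform pad $\rho\in\{\pm1\}^\ell$ for each frame, and a block key for each block, all independently. Output all of them.}

\protocol{Protocol $\Watermark$.}{fig:watermark}{
\textbf{Input:} the key and a prompt.

For each frame, with pad $\rho$, sample $c\leftarrow\Encode_\sk$ and set $b=c\odot\rho$. For $i=1,\dots,\ell$, generate the $i$th block of the frame, with key $\kappa$, as follows.
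\begin{enumerate}
\item Sample from the model two independent continuations $t^0,t^1\in\V^B$ of the text so far.
\item Compute $H^0=H_\kappa(t^0)$ and $H^1=H_\kappa(t^1)$ with fresh coins.
\item If $H^0\neq H^1$, append the candidate with hash $b_i$. Otherwise append a uniformly chosen candidate.
\end{enumerate}
Output the first $m$ tokens.}

\protocol{Protocol $\Detect$.}{fig:detect}{
\textbf{Input:} the key, the list $\List$, and a text $y$.

For each frame, with pad $\rho$, each offset $o\in\{0,\dots,|y|\}$, and each test in $\{\text{plain}\}\cup\List$:
\begin{enumerate}
\item For $i\in[\ell]$, let $h,\gamma,u$ come from the key of the frame's $i$th block, and put $s=(i-1)B+u$. Compute a score $\sigma_i$, using fresh coins.
\begin{enumerate}
\item For the plain test and a plain block, $\sigma_i=h(y_{o+s})$, if that token exists.
\item For a test $(A,q)$ and a sketch block, convert the first $\min(|y|,o+\lfloor qs\rfloor)$ tokens of $y$ to records as in Claim~\ref{clm:simulate}. Let $\sigma_i$ be the value of $\sigma_\gamma$ on them.
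\item In all other cases, $\sigma_i=0$.
\end{enumerate}
\item Draw independent signs $d_i$ with means $\sigma_i$. Accept if $\Decode_\sk(d\odot\rho)$ accepts.
\end{enumerate}
Reject if no trial accepts.}

\section{Proof}

We first prove Theorem~\ref{thm:main} from Theorem~\ref{thm:sketch}. We then construct the sketch, and finally derive Corollary~\ref{cor:main}.

\subsection{Undetectability and Soundness}

\begin{claim}\label{clm:secure}
The scheme is sound and undetectable.
\end{claim}

\begin{proof}
On a fixed text, $\Detect$ submits polynomially many words to $\Decode_\sk$, all independent of $\sk$. Soundness follows from a union bound.

Suppose $b_i$ is a fresh uniform sign. Whatever $\kappa,t^0,t^1,H^0,H^1$ are, each candidate is appended with probability $1/2$, so the appended block has the model's distribution. Thus, if all codewords are replaced by fresh uniform words, $\Watermark$ behaves exactly like the model, for any fixed pads and block keys. A distinguisher for the scheme therefore gives one for the PRC, by sampling the pads and block keys in the reduction.
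\end{proof}

\subsection{Robustness}

\subsubsection{Simulating Colored Traces}

\begin{claim}\label{clm:simulate}
Given a tame channel $(A,q)$ and $h:\V\to\{\pm1\}$, one can efficiently convert received tokens to records, one at a time, so that for every transmitted text $t$ the resulting list is distributed as the list of nonempty records of $h(t_1),h(t_2),\dots$.
\end{claim}

\begin{proof}
Let $M=o(\log n)$ be the number of colors, so $M/\Lambda=o(\epsilon)$. Write the probability that a position holding the sign $x$ has record $r$ as $Q_0(r)+xQ_1(r)$. Flipping $x$ changes this probability by a factor of at most $(\frac{\Lambda+1}{\Lambda-1})^M$, so $|Q_1(r)|\leq o(\epsilon)Q_0(r)$. Summing over nonempty records gives $\sum Q_1(r)=0$ and $\sum Q_0(r)\leq M/\Lambda\leq q$.

Let $\tilde h=A^{-1}h$, so that $\|\tilde h\|_\infty\leq4/\epsilon$. Convert a received token $y$ to the nonempty record $r$ with probability $(Q_0(r)+\tilde h(y)Q_1(r))/q$, and to nothing otherwise. These numbers are nonnegative and sum to at most $1$, and there are at most $3^M\leq n$ of them. Since $A\tilde h=h$, a transmitted token $t_i$ yields $r$ with probability $Q_0(r)+h(t_i)Q_1(r)$, independently of all other tokens.
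\end{proof}

\subsubsection{Analyzing One Block}

Call a token \emph{entropic} if its empirical entropy is at least $\delta$. Such a token has probability at most $2^{-\delta}\leq1-\delta/2$. Call a block \emph{rich} if it has at least $\delta B/4$ entropic tokens. Fix the text preceding a block, let $t,t'$ be independent continuations from the model, and put $a_\kappa(t)=\Ex H_\kappa(t)$, the mean over the coins of the hash.

\begin{claim}\label{clm:hash}
For a random block key in sketch mode,
\[
\Ex\bigl(a_\kappa(t)-a_\kappa(t')\bigr)^2\geq\frac{\tau^2}{\Lambda^4}\Pr[t\text{ is rich}]-\negl.
\]
\end{claim}

\begin{proof}
Let $x$ be $h(t_1),\dots,h(t_u)$, extended by ones. Let $\mu$ be the law of $\cb^j(u)$ for uniform $j\in[W/\Lambda^2]$, conditioned to be at least $u-W$, and put $g(t)=\sum_s\mu(s)\bar F_x(s)$. By Hoeffding's inequality over $\gamma$, clipping occurs with negligible probability. Hence
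\begin{equation}\label{eq:proj}
\Ex_\gamma\bigl(a_\kappa(t)-a_\kappa(t')\bigr)^2\geq\|g(t)-g(t')\|^2/\Lambda^2-\negl.
\end{equation}

Let $I=(u-3W,u-2W]$. Call a position $i$ \emph{surprising} if $D_i$ gives mass at most $1-\delta/4$ to the tokens with hash $h(t_i)$. Let $S$ be the event that $I$ has at least $\delta W/32$ surprising positions.

Fix a rich $t$. The possible intervals $I$ cover all but $11W$ positions of the block, so one of them has at least $\delta W/8$ entropic tokens. It is chosen with probability at least $1/\Lambda$. At an entropic position, the tokens other than $t_i$ have mass at least $\delta/2$. By symmetry, with probability at least $1/2$ over $h$, at least half of this mass hashes to $-h(t_i)$, making the position surprising. The number of surprising positions in this interval thus has mean at least $\delta W/16$, and it never exceeds $W$. So it is at least $\delta W/32$ with probability at least $\delta/32$. Altogether,
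\[
\Pr[S]\geq\frac{\delta}{32\Lambda}\Pr[t\text{ is rich}]\geq\Lambda^{-2}\Pr[t\text{ is rich}].
\]

Now fix $u$, $h$, $t'$ and the tokens of $t$ left of $I$. Since $F$ is a sketch, the event $\|g(t)-g(t')\|\leq\tau$ confines $x_I$ to a set of at most $2^{\delta^2W/256}$ strings. For any one string $z$, the product
\[
\prod_{i\in I}\frac{\mathbf 1[h(t_i)=z_i]}{D_i(h^{-1}(z_i))}\qquad(\text{with }0/0=0)
\]
has mean at most $1$. If $S$ holds and $x_I=z$, the product is at least $(1-\delta/4)^{-\delta W/32}\geq2^{\delta^2W/128}$. By Markov's inequality and a union bound,
\[
\Pr\bigl[S\text{ and }\|g(t)-g(t')\|\leq\tau\bigr]\leq2^{-\delta^2W/256}=\negl.
\]
Combining this with \eqref{eq:proj} and the bound on $\Pr[S]$ proves the claim.
\end{proof}

We consider two settings: (i) the channel is $\Esub(f,p)$ with $p\leq1/2-\epsilon$, and the test is plain; (ii) the channel and the test are the same member of $\List$. The \emph{ideal score} $\sigma^*$ of a block is the score obtained with perfect alignment. In setting (i), for a plain block, it is the hash of the received version of the $u$th token. In setting (ii), for a sketch block, it is $\sigma_\gamma$ applied to the records obtained from the survivors of the block's first $u$ tokens. Otherwise it is $0$.

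\begin{claim}\label{clm:block}
Let $\theta=\tau^2/(8\Lambda^4)$. In both settings, a block generated with a fresh block key and a fresh uniform sign $b$ satisfies
\[
\Ex[b\sigma^*]\geq\theta\Pr[\text{the block is rich}]-\negl.
\]
\end{claim}

\begin{proof}
Let $a^*_\kappa(t)$ be the mean of $\sigma^*$ when the appended block is $t$. Given $\kappa$, the candidates and their hashes, the mean of $b\sigma^*$ is $\frac14(H^0-H^1)(a^*_\kappa(t^0)-a^*_\kappa(t^1))$, whether or not the hashes agree. Therefore
\begin{equation}\label{eq:two}
\Ex[b\sigma^*]=\tfrac14\Ex\bigl[(a_\kappa(t)-a_\kappa(t'))(a^*_\kappa(t)-a^*_\kappa(t'))\bigr].
\end{equation}
Also, the appended block is distributed as $t$, by the proof of Claim~\ref{clm:secure}.

In setting (ii), Claim~\ref{clm:simulate} gives $a^*_\kappa=a_\kappa$ in sketch mode. That mode has probability $1/2$, so Claim~\ref{clm:hash} gives the result.

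In setting (i), let $A=(1-p)\Id+pf$. In plain mode $a^*_\kappa(t)=(Ah)(t_u)$. For distinct tokens $y,z$,
\[
\Ex_h\bigl[(h(y)-h(z))((Ah)(y)-(Ah)(z))\bigr]=A(y,y)+A(z,z)-A(y,z)-A(z,y)\geq4\epsilon.
\]
Fix $u$, $t'$ and $t_1,\dots,t_{u-1}$. If $D_u(t'_u)\leq1-\delta/2$, then $t_u\neq t'_u$ with probability at least $\delta/2$. Otherwise $t_u\neq t'_u$ whenever $t_u$ is entropic. Averaging gives
\[
\Pr[t_u\neq t'_u]\geq(\delta/2)\Pr[t_u\text{ is entropic}]\geq(\delta^2/8)\Pr[t\text{ is rich}].
\]
So \eqref{eq:two} is at least $(\epsilon\delta^2/16)\Pr[t\text{ is rich}]$, and $\epsilon\delta^2/16\geq\theta$.
\end{proof}

\subsubsection{Random Substitutions and Deletions}

\begin{claim}\label{clm:robust}
The scheme has the robustness asserted in Theorem~\ref{thm:main}.
\end{claim}

\begin{proof}
Replacing a member of $\List$ by a channel it covers multiplies the probability of any event by at most $(1+1/m)^m\leq e$. It therefore suffices to treat settings (i) and (ii).

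Robustness concerns a single output. Because of the pads, the signs $b_i$ in that output are uniform and independent, and are jointly independent of $\sk$ and the codewords.

Fix a frame, and consider the trial in which $o$ is the number of tokens that survive before it. Claim~\ref{clm:block} applies to each block conditionally on the generation, transmission and ideal scores of all earlier blocks. By Azuma's inequality, w.o.p.
\[
\sum_{i=1}^\ell b_i\sigma_i^*\geq\theta\cdot\#\{\text{rich blocks in the frame}\}-\Lambda\sqrt\ell.
\]

In setting (i), $\sigma_i=\sigma_i^*$. In setting (ii), the number of survivors among the first $s$ tokens of the frame is w.o.p.\ within $\Lambda\sqrt{\ell B}$ of $qs$, for all $s\leq\ell B$. The detector's list then differs from the correctly aligned list by at most $\Lambda\sqrt{\ell B}+1$ final records. On the aligned list, $\sigma_\gamma$ equals $\sigma_i^*$ w.o.p., because its reach is $11W<u$. Since $W\geq\ell^2$,
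\[
|\sigma_i-\sigma_i^*|\leq\frac{2\Lambda^2}{W}\bigl(\Lambda\sqrt{\ell B}+1\bigr)\leq\frac{\Lambda^4}{\sqrt\ell}.
\]
Hoeffding's inequality also gives $\sum_i b_i(d_i-\sigma_i)\geq-\Lambda\sqrt\ell$ w.o.p. By a union bound, these estimates hold for all frames at once.

Suppose a substring of length at least $\Lambda^2\ell^7\geq\Lambda\ell B$ has a $\delta$ fraction of entropic tokens. Complete frames cover all but a $2/\Lambda$ fraction of it, so some frame has at least a $\delta/2$ fraction of entropic tokens. At least $\delta\ell/4$ blocks of that frame are rich. For this frame,
\[
\frac1\ell\sum_i b_id_i\geq\frac{\theta\delta}{4}-\frac{3\Lambda^4}{\sqrt\ell}\geq2\beta,
\]
because $\log(1/\tau)\leq(\log n)^{0.662}$ and $\ell\geq n$.

The word given to the decoder is $d\odot\rho=c\odot(b\odot d)$. The pattern $b\odot d$ has at most $(1/2-\beta)\ell$ negative entries. Both this pattern and the choice of frame are independent of $\sk$ and the codewords. Hence the decoder accepts w.o.p.
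\end{proof}

Claims~\ref{clm:secure} and~\ref{clm:robust} prove Theorem~\ref{thm:main}, given Theorem~\ref{thm:sketch}.

\subsection{Constructing the Sketch}\label{sec:sketch}

In this subsection all lengths and dimensions are $\poly(n)$, and all accuracies $\tau$ lie in $[1/n,1]$. We verify this at the end.

\subsubsection{Clocks and Counting}

For a color $\cc$ of period $w$, Chernoff bounds give each of the following estimates with probability $1-e^{-\Omega(\Lambda)}$:
\begin{equation}\label{eq:clock}
\begin{gathered}
|s-\cc^j(s)-jw|\leq\Lambda w\sqrt j,\qquad\quad |s-\cc^j(s)-jw|\leq jw/10\ \text{ if }j\geq\Lambda,\\
\text{an interval of length $N$ contains at most $2N/w+\Lambda$ ticks.}
\end{gathered}
\end{equation}
In particular, consecutive ticks are at most $2\Lambda w$ apart. Every ``w.o.p.''\ statement below follows from the single event that \eqref{eq:clock} holds for all colors throughout a window of polynomial length. Failure probabilities therefore do not accumulate over the recursion.

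Records at different positions are independent. So if $F$ has reach $R$, and $P$ is a projection determined by the records at positions at most $s-R$, then
\begin{equation}\label{eq:factor}
\Ex[PF(s)]=\Ex[P]\,\bar F_x(s)+\negl.
\end{equation}

\begin{claim}\label{clm:smooth}
Let $\phi$ map $\mathbb Z$ to the unit ball of a normed space, and let $\cc$ have period $w$. On any interval of length $w$, the function $s\mapsto\Ex\phi(\cc^\Lambda(s))$ stays within negligible distance of a subspace of dimension at most $\Lambda$.
\end{claim}

\begin{proof}
Put $(T\phi)(s)=\Ex\phi(\cc^1(s))$, so that the function in question is $T^\Lambda\phi$. Conditioning on whether $s$ is a tick gives
\[
(T\phi)(s)-(T\phi)(s-1)=\bigl(\phi(s-1)-(T\phi)(s-1)\bigr)/w.
\]
Since $T$ commutes with differences, the $\Lambda$th difference of $T^\Lambda\phi$ has norm at most $(2/w)^\Lambda$. By Newton's interpolation formula, on the interval $T^\Lambda\phi$ is within $\binom w\Lambda(2/w)^\Lambda\leq2^\Lambda/\Lambda!$ of a polynomial of degree less than $\Lambda$. Take the span of its coefficients.
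\end{proof}

\begin{claim}\label{clm:net}
A map that $(\tau,\eta,0)$-pins $I$ also $(\tau/2,\eta+1/\Lambda,|I|/\Lambda^2)$-pins $I$.
\end{claim}

\begin{proof}
Only points of $Z$ of norm at most $2$ matter. They have a $\tau/2$-net of size at most $(9/\tau)^{|I|/\Lambda^2}\leq2^{|I|/\Lambda}$. Apply the hypothesis at each point of the net.
\end{proof}

The next claim carries out the left-to-right counting.

\begin{claim}\label{clm:sequential}
Let $I$ be partitioned into intervals $I_1,\dots,I_r$ of equal length. For each $i$, suppose that:
\begin{itemize}
\item $g^i_x$ $(\tau,\eta,D)$-pins $I_i$;
\item $P^i_x$ is symmetric, with $0\preceq P^i_x\preceq\Id$ and $\tr(\Id-P^i_x)\leq D/4$, and is determined up to negligible error by $x$ to the left of $I_i$;
\item $Z_i$ is a fixed affine subspace of dimension at most $D/2$.
\end{itemize}
For any fixing of $x$ to the left of $I$, the strings with $\sum_i\dist(P^i_xg^i_x,Z_i)^2\leq r\tau^2/\Lambda^2$ have at most $2^{(\eta+1/\Lambda)|I|}$ restrictions to $I$.
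\end{claim}

\begin{proof}
Call $i$ bad if its distance exceeds $\tau/3$. There are at most $9r/\Lambda^2$ bad indices. The number of ways to choose them, together with the contents of their intervals, is at most $(r+1)^{9r/\Lambda^2}2^{9|I|/\Lambda^2}\leq2^{|I|/\Lambda}$.

Treat the other intervals from left to right. On reaching $I_i$ we know $x$ to its left. Let $P$ be the value of $P^i$ for one fixed extension of this prefix. Let $E$ be the span of the eigenvectors of $P$ with eigenvalue below $1/2$, so $\dim E\leq D/2$, and let $\Pi$ be the projection onto $E^\perp$. The matrix $P$ commutes with $\Pi$, and its restriction to $E^\perp$ has an inverse $P^{-1}$ of norm at most $2$. Hence $g^i_x$ is within $2\tau/3+\negl\leq\tau$ of the known affine subspace $E+P^{-1}\Pi Z_i$, which has dimension at most $D$. This leaves at most $2^{\eta|I_i|}$ choices for $x_{I_i}$.
\end{proof}

\subsubsection{The Initial Probe}

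The recursion alternates between sketches and the following intermediate objects.

\begin{definition}
For $w\leq L$, a \textbf{$(w,L,\tau,\eta,D)$-probe} is a statistic $v$ of reach $\Lambda^2L$ with three properties.
\begin{enumerate}
\item[(P1)] For some fixed $o\in[0,L]$ and every $s$, the mean $\bar v_x(s)$ $(\tau,\eta,D)$-pins $(s-o-L,s-o]$.
\item[(P2)] On an interval of length $w$, the statistic $v$ takes w.o.p.\ at most $3\Lambda$ values. For each $x$, its mean there stays within negligible distance of a subspace of dimension at most $\Lambda^2$.
\item[(P3)] On an interval $J$ of length $L$, w.o.p.\ $\sum_{s\in J}v(s)v(s)^\top\preceq\Lambda^5w\,\Id$.
\end{enumerate}
\end{definition}

\begin{claim}\label{clm:base}
Let $D\geq2$, and let $k$ be even with $4\leq k\leq\Lambda$ and $\eta k\geq\log(2D)$. There is a $(1,k,\Lambda^{-4k^3},\eta,D)$-probe of dimension $2^k$ that uses one color.
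\end{claim}

\begin{proof}
Use a data color of period $\Lambda$. Let $y_1,\dots,y_k$ be the signs at its first $k$ ticks, counting leftwards from $s$, and put
\[
v(s)=2^{-k/2}\Bigl(\prod_{j\in S}y_j\Bigr)_{S\subseteq[k]}.
\]
The reach follows from \eqref{eq:clock}. Properties (P2) and (P3) are immediate, since $w=1$ and $k\leq\Lambda$.

For (P1), take $o=0$, write $z_i=x_{s+1-i}$, and fix $z_i$ for $i>k$. If the $j$th tick is at position $s+1-i_j$, then $i_j\geq j$, and
\[
\Ex\prod_{j\in S}y_j=\Lambda^{-|S|}\,\Ex\prod_{j\in S}z_{i_j}=\sum_{T\subseteq[k]}M(S,T)\prod_{i\in T}z_i.
\]
Here an outcome of the ticks contributes to $T=\{i_j:j\in S\}\cap[k]$. The matrix $M$ does not depend on $z_1,\dots,z_k$, and its rows have $\ell_1$-norm at most $1$.

Put $\omega(S)=\sum_{j\in S}(k+1-j)$. Every outcome has $\omega(T)\leq\omega(S)$, with equality only when $i_j=j$ for all $j\in S$. Thus $M(S,T)=0$ unless $T=S$ or $\omega(T)<\omega(S)$. Moreover $M(S,S)\geq\Lambda^{-2k}$, since all $k$ nearest positions tick with probability $\Lambda^{-k}$. The function $\omega$ takes at most $k^2$ values, so back substitution bounds the operator norm of $M^{-1}$ by
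\[
2^{k/2}(2\Lambda^{2k})^{k^2}\leq\Lambda^{3k^3}.
\]

We have $\bar v_x(s)=M\chi_z$, where the vectors $\chi_z=2^{-k/2}(\prod_{i\in T}z_i)_T$, for $z\in\{\pm1\}^k$, are orthonormal. If $\bar v_x(s)$ is within $\Lambda^{-4k^3}$ of $Z$, then $\chi_z$ is within $1/2$ of the linear span of $M^{-1}Z$. Its projection on that span therefore has squared norm at least $3/4$. These squared norms sum to at most $D+1$, so there are at most $\frac43(D+1)\leq2D\leq2^{\eta k}$ such $z$.
\end{proof}

\subsubsection{From Probes to Sketches}

\begin{claim}\label{clm:pool}
Let $v$ be a $(w,L,\tau,\eta,D)$-probe, with $w$ and $D$ powers of $\Lambda$. Suppose that $W=Dw/\Lambda^4$ is at least $\Lambda^5L$. Then there is a $(W,\tau^2/\Lambda^{12},\eta+2/\Lambda)$-sketch.
\end{claim}

\begin{proof}
Take new clocks $\ce$ and $\cc$, of periods $W/\Lambda^2$ and $\Lambda^2L$. Let $P(s)$ be the projection onto the orthogonal complement of $\spn\{v(s'):\ce^1(s)<s'\leq s\}$, and set
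\[
U(s)=P(\cc^\Lambda(s))\,v(s).
\]
Let $U'$ be a copy of $U$ on entirely new colors, and let $\cb$ be another new clock, of period $\Lambda$. With $\Gamma=\Lambda^6\sqrt{wW}$, define
\[
F(s)=\frac1\Gamma\sum_{j=1}^{6W/\Lambda}U(\cb^j(s))\,U'(\cb^j(s))^\top,
\]
replaced by $0$ if its Frobenius norm exceeds $1$. By \eqref{eq:clock}, its reach is at most $6.6W+1.1\Lambda^3L+2W/\Lambda+\Lambda^2L\leq10W$.

\paragraph{The norm.}
We show that w.o.p.\ no replacement occurs. Cut $[s-7W,s]$ into the maximal \emph{pieces} on which $\cc^\Lambda$ is constant. Each has length at most $2\Lambda^3L$ and uses one projection. By (P3), the sum of $UU^\top$ over a piece has operator norm at most $2\Lambda^8w$.

Group the pieces by the value $z$ of $\ce^1(\cc^\Lambda(\cdot))$. There are at most $20\Lambda^2$ groups. Let $s_1<s_2$ belong to the same group, in pieces at least $\Lambda$ apart. Then $s_1\leq\cc^\Lambda(s_2)$. The vector $U(s_1)$ lies in $\spn\{v(s'):z<s'\leq s_1\}$, which $P(\cc^\Lambda(s_2))$ annihilates. Thus $U(s_1)\perp U(s_2)$.

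The pieces therefore fall into at most $20\Lambda^3$ families, each consisting of mutually orthogonal pieces. It follows that
\[
\sum_{s'\in[s-7W,s]}U(s')U(s')^\top\preceq40\Lambda^{11}w\,\Id\preceq\Lambda^{12}w\,\Id.
\]
Write the sum defining $F$ as $XX'^\top$, where $X$ and $X'$ have columns $U(\cb^j(s))$ and $U'(\cb^j(s))$. The positions $\cb^j(s)$ are distinct, so $\|XX'^\top\|_F\leq\|X\|_{\mathrm{op}}\|X'\|_F\leq\sqrt{\Lambda^{12}w}\sqrt W=\Gamma$.

\paragraph{The mean.}
Put $\bar P_x(s)=\Ex P(\cc^\Lambda(s))$. W.o.p.\ $s-\cc^\Lambda(s)\geq0.9\Lambda^3L$, which exceeds the reach of $v$. Conditioning on $\cc$ and using \eqref{eq:factor},
\begin{equation}\label{eq:U}
\bar U_x(s)=\bar P_x(s)\bar v_x(s)+\negl.
\end{equation}
For the same reason, $\bar P_x(s)$ is determined up to negligible error by $x$ to the left of the interval in (P1). By (P2), $\tr(\Id-\bar P_x(s))\leq3\Lambda W/w+\negl\leq D/4$. By \eqref{eq:U}, Claim~\ref{clm:smooth} and (P2), on each interval of length $w$ the mean $\bar U_x$ stays negligibly close to a subspace of dimension at most $\Lambda^3$.

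Fix $s$ and a distribution $\mu$ on $[s-W,s+W]$. Since $U$, $U'$ and $\cb$ are independent,
\[
g_x:=\sum_{s'}\mu(s')\bar F_x(s')=\frac1\Gamma\sum_{s'\in[s-8W,s+W]}\lambda(s')\,\bar U_x(s')\bar U_x(s')^\top+\negl.
\]
Here $\lambda(s')$ is the probability that $s'$ is one of the summed positions, and it does not depend on $x$. W.o.p.\ the ticks used by the sum include all ticks of $\cb$ within $5W$ to the left of its starting point. Hence $\lambda(s')\geq1/(2\Lambda)$ on $J=[s-4W,s-W)$. For each $x$, all the vectors $\bar U_x(s')$ in this sum are negligibly close to one subspace $E_x$, of dimension at most
\[
D_1=10\Lambda^3W/w=10D/\Lambda\leq D/2.
\]

\paragraph{Pinning.}
Put $\tau'=\tau^2/\Lambda^{12}$ and $I=(s-3W,s-2W]$. Fix $x$ to the left of $I$, and consider the strings for which $g_x$ lies in a given ball of radius $\tau'$. Choose one of them, $x_0$. For any other, $x$, let $\Pi$ project onto the orthogonal complement of $E_{x_0}$ inside $E_{x_0}+E_x$. Then $\|\Pi\|_F\leq\sqrt{D_1}$. Up to negligible errors, $\Pi\bar U_{x_0}(s')=0$ and $\|\Pi\bar U_x(s')\|=\dist(\bar U_x(s'),E_{x_0})$. Therefore
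\begin{align*}
\sum_{s'\in J}\dist(\bar U_x(s'),E_{x_0})^2
&\leq2\Lambda\Gamma\,\tr\bigl(\Pi(g_x-g_{x_0})\bigr)+\negl\\
&\leq4\Lambda\Gamma\sqrt{D_1}\,\tau'+\negl\;\leq\;\Lambda^9W\tau'\;=\;W\tau^2/\Lambda^3.
\end{align*}

Let $r=\lfloor W/L\rfloor-1$. For $a\in[0,L)$ and $i\in[r]$, put $s_{a,i}=s-3W+a+iL+o$. These are distinct points of $J$. By averaging and \eqref{eq:U}, some $a$ satisfies
\[
\sum_{i=1}^r\dist\bigl(\bar P_x(s_{a,i})\bar v_x(s_{a,i}),E_{x_0}\bigr)^2\leq\frac{W\tau^2}{L\Lambda^3}+\negl\leq\frac{r\tau^2}{\Lambda^2}.
\]
For fixed $a$, the intervals pinned by the means $\bar v_x(s_{a,i})$ are consecutive and cover all but at most $2L$ positions of $I$. Choose $a$ and the signs at the uncovered positions, and apply Claim~\ref{clm:sequential} with every $Z_i=E_{x_0}$. The number of restrictions to $I$ is at most
\[
L\cdot2^{2L}\cdot2^{(\eta+1/\Lambda)W}\leq2^{(\eta+2/\Lambda)W}.\qedhere
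\]
\end{proof}

\subsubsection{From Sketches to Probes}

\begin{claim}\label{clm:stretch}
Let $F$ be a $(W,\tau,\eta)$-sketch, where $W\geq\Lambda^{14}$ is a power of $\Lambda$. Put $w=W/\Lambda^3$ and $L=W^2/\Lambda^8$. Then there is a $(w,L,\tau/(8\Lambda),\eta+3/\Lambda,L/\Lambda^2)$-probe.
\end{claim}

\begin{proof}
Let $r=L/W$. Take new clocks $\ca,\cc,\tilde\cc$ of period $w$, clocks $\cb,\tilde\cb$ of period $\Lambda$, and a clock $\ce$ of period $L$. Put $F_1(s)=F(\ca^1(s))$. This statistic has reach $11W$ and changes only at ticks of $\ca$. Let $P(s)$ be the projection onto the orthogonal complement of $\spn\{F_1(s'):\ce^1(s)<s'\leq s\}$. By \eqref{eq:clock}, this span has dimension at most $4\Lambda L/w+\Lambda+1\leq5W/\Lambda^4$ w.o.p.

For $0\leq d<r$, define
\[
\alpha_d(s)=\cb^{dW/\Lambda}(\cc^\Lambda(s)),\qquad
\tilde\alpha_d(s)=\tilde\cb^{(d+20)W/\Lambda}(\tilde\cc^\Lambda(s)),
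\]
and set
\[
v_d(s)=P(\tilde\alpha_d(s))\,F_1(\alpha_d(s)),\qquad v(s)=r^{-1/2}\bigl(v_0(s),\dots,v_{r-1}(s)\bigr).
\]
By \eqref{eq:clock}, w.o.p.\ $\alpha_d(s)$ and $\tilde\alpha_d(s)$ differ from $s-dW$ and $s-(d+20)W$, respectively, by at most
\[
1.1\Lambda w+\Lambda^2\sqrt{(r+20)W/\Lambda}\leq W/\Lambda.
\]
In particular, $v$ has reach at most $(r+21)W+2\Lambda L+11W\leq\Lambda^2L$.

The positions $\alpha_d(s)$ and $\tilde\alpha_d(s)$ are independent of each other and of the colors used by $F_1$ and $P$. W.o.p.\ they are at least $19W$ apart. Conditioning on them and applying \eqref{eq:factor} gives
\begin{equation}\label{eq:v}
\Ex v_d(s)=P^d_x(s)\,g^d_x(s)+\negl,\qquad
P^d_x(s)=\Ex P(\tilde\alpha_d(s)),\quad g^d_x(s)=\Ex F_1(\alpha_d(s)).
\end{equation}

\paragraph{Property (P1).}
Up to a negligible error, $g^d_x(s)$ is an average of $\bar F_x$ over $[s-dW-W,s-dW+W]$, with weights independent of $x$. By Claim~\ref{clm:net}, this average $(\tau/2,\eta+1/\Lambda,W/\Lambda^2)$-pins
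\[
I_d=(s-dW-3W,\;s-dW-2W].
\]
The matrix $P^d_x(s)$ is determined up to negligible error by $x$ to the left of $I_d$, and $\tr(\Id-P^d_x(s))\leq W/(4\Lambda^2)$. The intervals $I_d$ partition $(s-2W-L,s-2W]$.

If $\bar v_x(s)$ is within $\tau/(4\Lambda)$ of a point $r^{-1/2}(z_0,\dots,z_{r-1})$, then
\[
\sum_d\|P^d_x(s)g^d_x(s)-z_d\|^2\leq r\bigl(\tau/(4\Lambda)+\negl\bigr)^2.
\]
This is well below $r(\tau/2)^2/\Lambda^2$. By Claim~\ref{clm:sequential}, $\bar v_x(s)$ therefore $(\tau/(4\Lambda),\eta+2/\Lambda,0)$-pins the union of the $I_d$. A second use of Claim~\ref{clm:net} gives (P1), with $o=2W$.

\paragraph{Property (P2).}
The value of $v$ changes only at ticks of $\cc$ or $\tilde\cc$, so w.o.p.\ it takes at most $2(\Lambda+2)+1\leq3\Lambda$ values on an interval of length $w$. By \eqref{eq:v}, its mean is negligibly close to the product of the block-diagonal matrix $\operatorname{diag}_d(P^d_x(s))$ and the vector $r^{-1/2}(g^d_x(s))_d$. Claim~\ref{clm:smooth} applies to the matrix, with clock $\tilde\cc$ and the operator norm, and to the vector, with clock $\cc$. Products of elements of the two resulting spaces span at most $\Lambda^2$ dimensions.

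\paragraph{Property (P3).}
Fix $d$ and an interval $J$ of length $L$. Group the points $s\in J$ by the value $z$ of $\ce^1(\tilde\alpha_d(s))$. W.o.p.\ there are at most $2\Lambda$ groups. If $s_1$ and $s_2\geq s_1+21W$ lie in one group, then $\tilde\alpha_d(s_2)\geq\alpha_d(s_1)$. Since $v_d(s_1)$ lies in $\spn\{F_1(s'):z<s'\leq\alpha_d(s_1)\}$, it is orthogonal to $v_d(s_2)$.

The vectors $v_d(s)$, for $s\in J$, thus split into at most $42\Lambda W\leq\Lambda^5w$ orthogonal families, and each vector has norm at most $1$. For any $y=(y_0,\dots,y_{r-1})$, the Cauchy--Schwarz and Bessel inequalities give
\[
\sum_{s\in J}\langle v(s),y\rangle^2\leq\sum_d\sum_{s\in J}\langle v_d(s),y_d\rangle^2\leq\Lambda^5w\,\|y\|^2.\qedhere
\]
\end{proof}

\subsubsection{Completing the Recursion}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Apply Claim~\ref{clm:base} with $D=\Lambda^{18}$, $\eta=\delta^2/512$ and the least admissible $k$. Then $k=(\log n)^{0.01+o(1)}$. Claim~\ref{clm:pool} gives a sketch with
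\[
W_0=\Lambda^{14},\qquad\tau_0=\Lambda^{-8k^3-12},\qquad\eta_0=\delta^2/512+2/\Lambda.
\]
Applying Claim~\ref{clm:stretch} and then Claim~\ref{clm:pool} gives sketches with
\[
W_{i+1}=W_i^3/\Lambda^{17},\qquad\tau_{i+1}=\tau_i^2/\Lambda^{15},\qquad\eta_{i+1}=\eta_i+5/\Lambda.
\]
The hypothesis of Claim~\ref{clm:pool} reads $W_{i+1}\geq W_i^2/\Lambda^3$, which holds because $W_i\geq\Lambda^{14}$.

Solving the recurrences gives $\log_\Lambda W_i=8.5+5.5\cdot3^i$ and $\log(\Lambda^{15}/\tau_i)=2^i\log(\Lambda^{15}/\tau_0)$. Stop at the first $K$ with $W_K\geq\ell^2$. Then $W_K\leq\ell^6$ and $3^K=O(\log n)$, so $2^K=O((\log n)^{0.631})$. Consequently
\[
\log(1/\tau_K)=O(2^Kk^3\log\Lambda)\leq(\log n)^{0.661+o(1)},\qquad\eta_K\leq\delta^2/256.
\]
Each round takes $M$ colors to $2(M+8)+1$, so the final number is $O(2^K)=o(\log n)$.

It remains to check efficiency. The dimensions satisfy $N_0=4^k$ and $N_{i+1}\leq(W_iN_i)^2$. Hence $\log N_i=O(2^ik+3^i\log\Lambda)$, and $\prod_{i\leq K}W_iN_i=\poly(n)$. We evaluate each of the $O(2^K)$ constituent statistics at most once on each prefix within reach. All entries are rational, since $\Lambda$ is a square and $k$ is even. When \eqref{eq:clock} holds, round $i$ uses a constant number of layers of sums, products and Gaussian eliminations, each of size $(W_iN_i)^{O(1)}$. It therefore multiplies bit lengths by at most $(W_iN_i)^{O(1)}$. So exact evaluation takes polynomial time w.o.p. We return $0$ if this time bound is exceeded. That changes the mean negligibly, which we absorb by taking $\tau=\tau_K/2$.
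\end{proof}

\subsection{Instantiating the Code and the Channels}\label{sec:inst}

\begin{claim}\label{clm:prc}
Under Assumption~\ref{asm:lpn}, there is a $(1/2-\beta)$-robust PRC of length $\ell=n^{10}$.
\end{claim}

\begin{proof}
We work over $\mathbb F_2$. Let $k=\lceil(\log n)^{1/3}\rceil$ and $g=\lfloor(k\log n)/2\rfloor$. The key consists of a uniform $k$-subset $S\subseteq[n]$, a uniform $n\times g$ matrix $G$ whose rows indexed by $S$ sum to zero, a uniform permutation of $[\ell]$, and a uniform pad.

To encode, concatenate $n^9$ independent words $Gz+e$, with $z$ and $e$ as in Assumption~\ref{asm:lpn}. Permute the result and add the pad. To decode, remove the pad and the permutation, obtaining words $y^{(1)},y^{(2)},\dots$. Accept if
\[
\sum_{j=1}^{n^9}(-1)^{\sum_{i\in S}y^{(j)}_i}\geq n^6.
\]

\emph{Soundness.} For a fixed input, the pad makes the summands independent uniform signs. The input is accepted with probability at most $e^{-n^3/2}$.

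\emph{Robustness.} The pad makes the codeword, and hence the error pattern, independent of the rest of the key and of the underlying words. Condition on the pattern having weight $p\ell$, where $p\leq1/2-\beta$. Once the permutation is removed, the pattern is uniform of that weight. Independent Bernoulli$(p)$ errors have exactly that weight with probability at least $1/(\ell+1)$. We may therefore analyze independent errors, losing a factor $\ell+1$ in the failure probability. The summands are then independent, with mean
\[
\bigl((1-2\nu)(1-2p)\bigr)^k\geq\bigl(2\beta(1-2\nu)\bigr)^k=n^{-1-o(1)}\geq n^{-2}.
\]
Their sum has mean at least $n^7$, and Hoeffding's inequality bounds the failure probability by $e^{-\Omega(n^5)}$.

\emph{Pseudorandomness.} For a uniform matrix, let $X$ count the $k$-sets of rows that sum to zero. These events are pairwise independent, so $\operatorname{Var}X\leq\Ex X=\binom nk2^{-g}$. The law of $G$ has density $X/\Ex X$ relative to the uniform law. Its statistical distance from uniform is thus at most $(\Ex X)^{-1/2}\leq(k/\sqrt n)^{k/2}=\negl$. For uniform $G$, a hybrid argument replaces the words $Gz+e$ by uniform words one at a time. Assumption~\ref{asm:lpn} makes each step negligible, because $g^{3/4}=\Theta(\log n)$.
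\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Use the code of Claim~\ref{clm:prc} in Theorem~\ref{thm:main}. Part (i) handles $p'=0$. Add the identity rule to $\mathcal F$, so that $p=0$ becomes a special case of $f\in\mathcal F$.

Let $A=(1-p)\Id+pf$. If $p\leq1/2-\epsilon$, then $\|Ah\|_\infty\geq(1-2p)\|h\|_\infty\geq2\epsilon\|h\|_\infty$. If $f^2=f$ and $p\leq1-\epsilon$, then $A^{-1}=(\Id-pf)/(1-p)$, so $\|Ah\|_\infty\geq(\epsilon/2)\|h\|_\infty$. Also $q=1-p'\geq\epsilon$. Every channel in question is therefore tame, with a factor of $2$ to spare.

To cover these channels, put $N=nm|\V|$. Round a distribution $\pi$ on $v$ outcomes to the distribution $\pi'$ proportional to $\lfloor N\pi\rfloor+1$. Then $\pi\leq(1+v/N)\pi'$ and $\|\pi-\pi'\|_1\leq2v/N$, and there are at most $(N+1)^v$ possible results. For $f\in\mathcal F$, round $(p,1-p)$ and $(q,1-q)$. If $|\V|=O(1)$, round $(q,1-q)$ and every row of $A$. In both cases the rounded channel is tame, covers the original, and belongs to an efficiently enumerable set of polynomial size. Let $\List$ consist of the tame members of this set, and apply part (ii).
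\end{proof}

\end{document}
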